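\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An Elementary Proof of Stochastic Convergence for Linear Discrete Ill-posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the high-probability error bounds of Ling and Zhang for weighted Tikhonov regularization with sub-Gaussian noise and polynomially decaying eigenvalues. A scalar identity bounds the output error and the penalty together by one weighted sum of squares. Jensen's inequality for the function $\cosh\sqrt t$ then bounds the tail of that sum. No entropy estimate, peeling argument, Orlicz norm or concentration theorem is used. The proof covers every regularization parameter, gives explicit constants, and also yields the bounds in expectation.
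\end{abstract}

\section{Introduction}

Many inverse problems in imaging and the physical sciences reduce to recovering a vector $x^*\in\R^n$ from the data
\begin{equation}\label{eq:data}
b=Ax^*+e,
\end{equation}
where $A\in\R^{n\times n}$ is ill-conditioned and $e=(e_i)_{i=1}^n$ is random noise. A standard stable reconstruction is the weighted Tikhonov solution
\begin{equation}\label{eq:tik}
x_\lambda=\arg\min_{x\in\R^n}\big\{\|Ax-b\|^2+\lambda\|x\|_W^2\big\},\qquad \lambda>0.
\end{equation}
Here $W$ is symmetric positive definite, $\|\cdot\|_W$ is the norm of the inner product $(u,v)_W=u^\top Wv$, and norms and inner products without a subscript are Euclidean.

Ling and Zhang \cite{LZ} recently estimated the error of $x_\lambda$ uniformly in $n$. Their main result \cite[Theorem 3.1]{LZ} gives Gaussian tail bounds for $\|Ax_\lambda-Ax^*\|$ and $\|x_\lambda\|_W$ when the noise is sub-Gaussian. Their proof follows the empirical process method of \cite{Geer,CTZ}, in the form developed for inverse source problems by Chen, Zhang and Zou \cite[Theorem 2.7]{CZZ}. It estimates the covering entropy of an ellipsoid, applies a chaining inequality in an Orlicz norm, and carries out a two-parameter peeling argument for each of the two quantities.

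Since $x_\lambda$ is an affine function of $e$, the result can also be approached through quadratic forms. One option is the inequality of Hsu, Kakade and Zhang \cite{HKZ}, whose Hilbert space version was applied to regularized inverse problems by Mollenhauer and Schillings \cite[Section 6]{MS}. This gives finer deviation bounds than are needed here, but it moves the work into the quoted inequality. That inequality is proved by introducing an auxiliary Gaussian vector and then computing and estimating the moment generating function of a Gaussian quadratic form. Another option is to show that squares of sub-Gaussian variables are sub-exponential and to add them by convexity of the Orlicz norm. This rests on the equivalences between the descriptions of sub-Gaussianity by moment generating functions, tails and Orlicz norms \cite[Sections 2.5 and 2.7]{Ver}.

In this paper, we derive the theorem directly from the definition of sub-Gaussian noise. The spectral hypothesis is that of \cite{LZ}.

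\begin{assu}\label{assu}
There are constants $C_0>0$ and $\alpha>1$ such that $\rho_k\le C_0k^{-\alpha}$ for $1\le k\le n$, where $\rho_1\ge\dots\ge\rho_n\ge0$ are the eigenvalues of $A^\top A\psi=\rho W\psi$.
\end{assu}

The two noise models are also those of \cite{LZ}. In both, $\sigma>0$ and the $e_i$ are independent with mean zero:
\smallskip

({\bf M1}) $\E[e_i^2]\le\sigma^2$ for all $i$;
\smallskip

({\bf M2}) $\E[\exp(se_i)]\le\exp(\sigma^2s^2/2)$ for all $i$ and all $s\in\R$.
\smallskip

\noindent Throughout, we write
\begin{equation}\label{eq:V}
K=\frac{\alpha}{\alpha-1}\,C_0^{1/\alpha},
\qquad
V=\lambda\|x^*\|_W^2+K\sigma^2\lambda^{-1/\alpha}.
\end{equation}

The simplification has three sources. First, we estimate the sum $\|Ax_\lambda-Ax^*\|^2+\lambda\|x_\lambda\|_W^2$. The cross terms between signal and noise cancel in this sum, and both assertions of the theorem follow from one bound. Second, we test with the convex function $\cosh\sqrt t$. It turns the square of a random variable into the average of two ordinary exponentials, which {\bf (M2)} controls as it stands. Third, we treat the bias as one more square, that of the constant variable $1$. The tail bound then comes out in its final form, with no separate treatment of small deviations.

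The individual tools have precedents. The spectral expansion is classical \cite{EHN}. The sum $\sum_k\rho_k/(\lambda+\rho_k)$ is the effective dimension of learning theory \cite{CDV}. Both this sum and the random part of our sum of squares appear in the expectation estimates of \cite{CZZ,LZ}. The hyperbolic cosine of a norm was used as a test function for martingales by Pinelis \cite{Pin}, and a spherical analogue is used in \cite{LPC}. Lemma \ref{lem:tail} is a variant of the convexity argument mentioned above, and we claim no priority for it as an inequality. Our contribution is the resulting proof of the theorem.

The paper is organized as follows. Section \ref{sec:bv} reduces the error to a sum of squares and deduces the expectation bounds under {\bf (M1)}. Section \ref{sec:sg} proves the main result, Theorem \ref{thm:main}, using only Lemmas \ref{lem:squares} and \ref{lem:tail}. Section \ref{sec:ex} shows by an example that the condition on $\lambda$ cannot be dropped.

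\section{Convergence in expectation for noise with bounded variance}\label{sec:bv}

In this section, we bound the error for each realization of the noise and then take expectations.

The matrix $W^{-1}A^\top A$ is self-adjoint for $(\cdot,\cdot)_W$, so it has a basis of eigenvectors $\psi_1,\dots,\psi_n$ with
\begin{equation}\label{eq:basis}
(\psi_k,\psi_l)_W=\delta_{kl},\qquad (A\psi_k,A\psi_l)=\rho_k\delta_{kl}.
\end{equation}
Write $A\psi_k=\sqrt{\rho_k}\,\phi_k$ with $\|\phi_k\|=1$, taking any fixed unit vector if $\rho_k=0$. Define
\[
w_0=\lambda\|x^*\|_W^2,\quad \xi_0=1,
\qquad
w_k=\frac{\sigma^2\rho_k}{\lambda+\rho_k},\quad \xi_k=\frac{(e,\phi_k)}{\sigma}\quad(1\le k\le n),
\]
and set $Q=\sum_{k=0}^n w_k\xi_k^2$.

\begin{lemma}\label{lem:squares}
Under Assumption \ref{assu}, for every $\lambda>0$ and every $e\in\R^n$,
\[
\|Ax_\lambda-Ax^*\|^2+\lambda\|x_\lambda\|_W^2\le Q
\qquad\text{and}\qquad
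\sum_{k=0}^n w_k\le V.
\]
\end{lemma}

\begin{proof}
Write $x^*=\sum_k a_k\psi_k$ and $x_\lambda=\sum_k c_k\psi_k$, and put $\eta_k=(e,A\psi_k)=\sigma\sqrt{\rho_k}\,\xi_k$. Testing the normal equation $(A^\top A+\lambda W)x_\lambda=A^\top b$ with $\psi_k$ gives
\begin{equation}\label{eq:coef}
c_k=\frac{\eta_k+\rho_ka_k}{\lambda+\rho_k},
\qquad
c_k-a_k=\frac{\eta_k-\lambda a_k}{\lambda+\rho_k}.
\end{equation}
In the following combination the terms containing $\eta_ka_k$ cancel:
\[
\rho_k(c_k-a_k)^2+\lambda c_k^2
=\frac{\eta_k^2+\lambda\rho_ka_k^2}{\lambda+\rho_k}
\le w_k\xi_k^2+\lambda a_k^2 .
\]
Summing over $1\le k\le n$ and using \eqref{eq:basis} proves the first inequality. The second follows from
\[
\sum_{k=1}^n\frac{\rho_k}{\lambda+\rho_k}
\le\sum_{k=1}^n\min\Big\{1,\frac{C_0}{\lambda k^\alpha}\Big\}
\le\int_0^\infty\min\Big\{1,\frac{C_0}{\lambda t^\alpha}\Big\}\,dt
=K\lambda^{-1/\alpha}.\qedhere
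\]
\end{proof}

The rest of this section is not needed for Theorem \ref{thm:main}. It shows that $Q$ also controls the source error, and recovers Theorem 2.1 and Lemma 2.2 of \cite{LZ}.

\begin{lemma}\label{lem:source}
Let $B=(W^{-1/2}A^\top AW^{-1/2})^{1/4}W^{1/2}$. Then
\[
\lambda\|x_\lambda-x^*\|_W^2\le 2Q,
\qquad
\lambda^{1/2}\|B(x_\lambda-x^*)\|^2\le Q.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:coef},
\[
\sum_{k=1}^n(\lambda+\rho_k)(c_k-a_k)^2
\le\sum_{k=1}^n\frac{2\eta_k^2+2\lambda^2a_k^2}{\lambda+\rho_k}\le 2Q,
\]
which gives the first inequality. The vectors $W^{1/2}\psi_k$ are orthonormal eigenvectors of $W^{-1/2}A^\top AW^{-1/2}$ with eigenvalues $\rho_k$. Hence $\|B(x_\lambda-x^*)\|^2=\sum_k\rho_k^{1/2}(c_k-a_k)^2$, and the second inequality follows from $2(\lambda\rho_k)^{1/2}\le\lambda+\rho_k$.
\end{proof}

\begin{theorem}\label{thm:mean}
Under Assumption \ref{assu} and {\bf (M1)}, for every $\lambda>0$,
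\begin{gather*}
\E\big[\|Ax_\lambda-Ax^*\|^2\big]\le V,
\qquad
\E\big[\|x_\lambda-x^*\|_W^2\big]\le 2\lambda^{-1}V,\\
\E\big[\|B(x_\lambda-x^*)\|^2\big]\le\lambda^{-1/2}V.
\end{gather*}
\end{theorem}

\begin{proof}
For $k\ge1$ we have $\E[\xi_k^2]=\sigma^{-2}\sum_i(\phi_k)_i^2\,\E[e_i^2]\le1$. Thus $\E[Q]\le\sum_{k=0}^nw_k$, and Lemmas \ref{lem:squares} and \ref{lem:source} give the result.
\end{proof}

\section{Convergence with high probability for sub-Gaussian noise}\label{sec:sg}

In this section, we assume {\bf (M2)} and estimate the tail of $Q$. The variables $\xi_k$ need not be independent, but the argument treats them one at a time.

\begin{lemma}\label{lem:tail}
Under Assumption \ref{assu} and {\bf (M2)}, for every $\lambda>0$ and $z\ge0$,
\[
\PP(Q\ge Vz^2)\le2\exp(-z^2/2).
\]
\end{lemma}

\begin{proof}
For $k\ge1$, the independence of the $e_i$ and $\|\phi_k\|=1$ give
\[
\E[\exp(\pm z\xi_k)]=\prod_{i=1}^n\E\big[\exp\big(\pm z(\phi_k)_ie_i/\sigma\big)\big]\le\exp(z^2/2),
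\]
and therefore
\begin{equation}\label{eq:cosh}
\E[\cosh(z\xi_k)]\le\exp(z^2/2).
\end{equation}
This also holds for $k=0$, because $(2j)!\ge2^jj!$ implies $\cosh z\le\exp(z^2/2)$.

The function
\[
h(t)=\cosh(z\sqrt t)=\sum_{j=0}^\infty\frac{z^{2j}}{(2j)!}\,t^j
\]
is positive, nondecreasing and convex on $[0,\infty)$, as its series shows. Since $\sum_kw_k\le V$, we can choose numbers $p_k\ge w_k/V$ with $\sum_{k=0}^np_k=1$. Then $Q/V\le\sum_kp_k\xi_k^2$, so the inequalities of Markov and Jensen and \eqref{eq:cosh} yield
\[
h(z^2)\,\PP(Q\ge Vz^2)
\le\E\Big[h\Big(\sum_{k=0}^np_k\xi_k^2\Big)\Big]
\le\sum_{k=0}^np_k\,\E[\cosh(z\xi_k)]
\le\exp(z^2/2).
\]
It remains to divide by $h(z^2)=\cosh(z^2)\ge\frac12\exp(z^2)$.
\end{proof}

We can now prove the main result. We keep the symbol $\rho_0$ of \cite{LZ}, which does not denote an eigenvalue.

\begin{theorem}\label{thm:main}
Let Assumption \ref{assu} and {\bf (M2)} hold. For every $\lambda>0$ and $z\ge0$,
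\begin{equation}\label{eq:all}
\PP\big(\|Ax_\lambda-Ax^*\|^2+\lambda\|x_\lambda\|_W^2\ge Vz^2\big)\le2\exp(-z^2/2).
\end{equation}
In particular, let $\rho_0=n^{-1/2}\|x^*\|_W+\sigma n^{-1/2}$, and suppose that for some $\kappa>0$,
\begin{equation}\label{eq:rule}
\lambda^{\frac12+\frac1{2\alpha}}\ge\kappa\,\sigma n^{-1/2}\rho_0^{-1}.
\end{equation}
Then, with $C=\kappa^2/(2\kappa^2+2K)$, we have for every $z\ge0$
\begin{align}
\PP\Big(\frac1{\sqrt n}\|Ax_\lambda-Ax^*\|\ge\lambda^{1/2}\rho_0z\Big)&\le2\exp(-Cz^2),\label{eq:A}\\
\PP\Big(\frac1{\sqrt n}\|x_\lambda\|_W\ge\rho_0z\Big)&\le2\exp(-Cz^2).\label{eq:W}
\end{align}
The constant $C$ depends only on $\kappa$, $C_0$ and $\alpha$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:squares} and \ref{lem:tail} give \eqref{eq:all}. We have $\|x^*\|_W^2\le n\rho_0^2$, and \eqref{eq:rule} says that $\sigma^2\lambda^{-1/\alpha}\le\kappa^{-2}\lambda n\rho_0^2$. Hence
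\[
V\le(1+K\kappa^{-2})\lambda n\rho_0^2=\frac{\lambda n\rho_0^2}{2C}.
\]
Lemma \ref{lem:tail}, with $\sqrt{2C}\,z$ in place of $z$, now gives
\begin{equation}\label{eq:event}
\PP(Q\ge\lambda n\rho_0^2z^2)\le2\exp(-Cz^2).
\end{equation}
By Lemma \ref{lem:squares}, this event contains the events in \eqref{eq:A} and \eqref{eq:W}.
\end{proof}

The estimate in the weaker topology \cite[Corollary 3.1]{LZ} follows with the same constant.

\begin{cor}\label{cor:B}
Under the hypotheses of Theorem \ref{thm:main}, including \eqref{eq:rule}, for every $z\ge0$,
\[
\PP\Big(\frac1{\sqrt n}\|B(x_\lambda-x^*)\|\ge\lambda^{1/4}\rho_0z\Big)\le2\exp(-Cz^2).
\]
\end{cor}

\begin{proof}
By Lemma \ref{lem:source}, this event is also contained in the event in \eqref{eq:event}.
\end{proof}

\begin{rem}\label{rem:reading}
The bounds \eqref{eq:A}--\eqref{eq:W} are the conclusions of \cite[Theorem 3.1]{LZ}. Two conventions of that paper have been made explicit here.

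First, the parameter rule is written there as $\lambda^{\frac12+\frac1{2\alpha}}=O(\sigma n^{-1/2}\rho_0^{-1})$. This has to be read as saying that the two sides are of the same order. The experiments in \cite{LZ} use it in that way, and the step from (3.15) to (3.16) in \cite{LZ} requires the lower bound \eqref{eq:rule}. Theorem \ref{thm:main} assumes only this lower bound. With an upper bound alone the statement is false, as Example \ref{ex} shows.

Second, the sub-Gaussian noise is centered, as in the proof of \cite[Lemma 3.2]{LZ}. This too is necessary. For $n=1$, $A=W=\lambda=\sigma=1$ and $x^*=0$, a constant noise $e=t$ gives $\rho_0=1$ and $x_\lambda=t/2$, which can be arbitrarily large.
\end{rem}

\begin{rem}
The $\xi_k$ do not depend on $\lambda$, and each $w_k/\lambda$ is nonincreasing in $\lambda$. The event in \eqref{eq:event} therefore shrinks as $\lambda$ grows. So for fixed $\kappa$ and $z$, one event of probability at most $2\exp(-Cz^2)$ contains the events in \eqref{eq:A}, \eqref{eq:W} and Corollary \ref{cor:B} for all $\lambda$ satisfying \eqref{eq:rule}. In particular, the three bounds remain valid for any data-dependent parameter in that range.
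\end{rem}

\section{Sharpness of the condition on the regularization parameter}\label{sec:ex}

The constant $C$ in Theorem \ref{thm:main} is of order $\kappa^2$ as $\kappa\to0$. In this section, we show that this order cannot be improved in either estimate.

\begin{example}[A diagonal problem with random signs]\label{ex}
Fix $\alpha>1$ and $\kappa>0$, and take an even $n$ with $\kappa n^{(\alpha+1)/2}\ge1$. Let
\begin{gather*}
W=I,\qquad A=\mathrm{diag}(k^{-\alpha/2})_{k=1}^n,\qquad \lambda=n^{-\alpha},\\
x^*=(\kappa n^{(\alpha+1)/2}-1,0,\dots,0)^\top,
\end{gather*}
and let the $e_i$ be independent and uniform on $\{-1,1\}$. Then Assumption \ref{assu} holds with $C_0=1$, and {\bf (M2)} holds with $\sigma=1$. Since $\sqrt n\,\rho_0=\kappa n^{(\alpha+1)/2}$, condition \eqref{eq:rule} holds with equality, and $\lambda n\rho_0^2=\kappa^2n$.

For $n/2<k\le n$ we have $x_k^*=0$ and $\lambda\le\rho_k\le2^\alpha\lambda$. By \eqref{eq:coef}, for every realization of the noise,
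\[
(Ax_\lambda-Ax^*)_k^2=\rho_k(x_\lambda)_k^2
\ge\lambda(x_\lambda)_k^2
=\frac{\lambda\rho_k}{(\lambda+\rho_k)^2}
\ge\frac{\lambda}{4\rho_k}\ge2^{-\alpha-2}.
\]
Thus $\|Ax_\lambda-Ax^*\|^2$ and $\lambda\|x_\lambda\|_W^2$ are both at least $2^{-\alpha-3}n$, and the events in \eqref{eq:A} and \eqref{eq:W} have probability one when $z^2=2^{-\alpha-3}\kappa^{-2}$. Any constant $C$ for which either estimate holds must therefore satisfy
\[
C\le2^{\alpha+3}\kappa^2\log2 .
\]
In particular, take $\kappa=n^{-(\alpha+1)/2}$, so that $x^*=0$, and let $n\to\infty$. The upper bound $\lambda^{\frac12+\frac1{2\alpha}}\le\sigma n^{-1/2}\rho_0^{-1}$ holds throughout, but neither estimate holds with a constant $C>0$ independent of $n$ and $\lambda$.
\end{example}

\end{document}
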